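\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hini}{h_{\mathrm{ini}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Eini}{\mathcal{E}_{\mathrm{ini}}}
\newcommand{\Enoise}{\mathcal{E}_{\mathrm{noise}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\title{The size of the generalization error induced by initialization,\\ uniformly in sample size, dimension, depth and training time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xu, Luo and Ma proved that, in the neural tangent kernel (NTK) regime, a random initial output adds a nonnegative term to the expected generalization error of a deep neural network (DNN). We determine this term for ReLU networks on the sphere up to absolute constants, jointly in the sample size $n$, the dimension $d$, the depth $L$ and the training time $t$, whenever $\min(n,t)\ge L^2$. At convergence it is of order $L/(L^2+p)^{3/2}$, where $p=1+\log n/\log(1+d/\log n)$ for $n\le e^d$ and $p=d\,n^{2/d}$ for $n>e^d$. When $d$ and $p/L^2$ tend to infinity, at arbitrary relative rates, we also find the exact leading constant. We obtain matching bounds for optimal early stopping with noisy labels, and a lower bound that holds for every loss function. As a consequence, antisymmetrical initialization can reduce the required sample size from exponential to polynomial in $d$. The upper bounds come from an inequality for arbitrary kernels that loses no logarithmic factor.
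\end{abstract}

\section{Introduction}

A wide DNN with a standard initialization starts from a random function $\hini$ of order one, and training on finitely many samples removes only part of this function. \citet[Theorems 2 and 3]{zhang} made this precise in the NTK regime. If $\hini$ has mean zero, the expected squared error of the trained network equals the error of a network started from zero, plus the expected error of fitting $\hini$ itself from its values at the training inputs. We denote the second term by $\Eini$. The same authors proposed an antisymmetrical initialization (ASI) that removes it.

Their theorem gives the sign of $\Eini$ but not its size, so it does not tell us how much is lost without ASI. The strongest follow-up we know is due to \citet{cll}. For ReLU networks with noisy labels and early stopping, they showed that the initial output limits the rate to $n^{-3/(d+3)}$, and they attained this rate up to a factor $n^{\varepsilon}$. Their result is asymptotic in $n$ for fixed $d$ and $L$, with unspecified constants. However, $n^{-3/(d+3)}\ge e^{-3}$ for all $n\le e^d$. In high dimension, the behavior at realistic sample sizes is therefore hidden in the constants.

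In this work we compute $\Eini$ with constants that depend on none of $n$, $d$, $L$ and $t$. We prove the following.

i) For any kernel and any input distribution, $\Eini$ satisfies an upper bound with explicit constants and no logarithmic factor, at every training time including $t=\infty$ (Theorem~\ref{thm:general}).

ii) For ReLU networks on the sphere, $\E\Eini$ is of order $L/(L^2+p)^{3/2}$, where $p$ is an explicit function of the parameters (Theorem~\ref{thm:main} and Corollary~\ref{cor:explicit}). This is our main result.

iii) If $d\to\infty$ and $p/L^2\to\infty$, then $\E\Eini=(1+o(1))\,L/(6(\pi p)^{3/2})$ (Theorem~\ref{thm:exact}).

iv) With noisy labels, we determine up to absolute constants the smallest sum of the initialization error and the noise error that early stopping can reach (Theorem~\ref{thm:noise}).

v) No loss function, stopping rule or choice of inputs avoids the error in ii) (Theorem~\ref{thm:anyloss}). For a linear target, this yields an exponential gap in sample size between ASI and standard initialization (Corollary~\ref{cor:asi}).

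\section{Related works}

\citet{lee} derived the covariance of a trained wide network over its initialization, and \citet{he} showed that it lies between two Gaussian process posterior covariances. \citet{cll} extended the decomposition of \citet{zhang} to finite times and proved the rates quoted above. Their upper bound is for Euclidean domains, and their lower bound is for a network without bias on the sphere. We work on the sphere with a bias in the first layer.

Since $\Eini$ is the error of kernel regression on a random target, results on learning curves are also relevant. For a fixed kernel with power-law spectrum, \citet{spigler} computed the noiseless exponent for inputs on a lattice, \citet{long} proved noiseless rates for random inputs up to logarithms, and \citet{li} obtained learning curves of gradient flow with noise. We do not claim the fixed-dimensional exponents $3/d$ and $3/(d+3)$ as new. A second line of work takes $n\asymp d^\gamma$ with $\gamma$ and the depth fixed \citep{ghorbani,misiakiewicz,lu}. There, roughly speaking, the components of degree above $\gamma$ are not learned. \citet{barzilai} give upper bounds for all $n$ and $d$, which involve a condition number of the kernel matrix and require logarithmic oversampling. To our knowledge, no earlier result gives matching bounds on $\Eini$ that are uniform in $n$ and $d$, even for one hidden layer, or gives its dependence on depth.

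Several ideas in our proofs come from earlier work. Bounding the error from below by a tail of eigenvalues goes back to \citet{micchelli} and, with noise, to \citet{opper}. Adding one sample at a time is the basis of the approximate learning curves of \citet{sollich} and of the analysis of randomly pivoted Cholesky by \citet{rpc}. Our addition is a quadratic potential for which the recursion closes rigorously under i.i.d.\ sampling. Our use of the squared kernel is a form of superconvergence \citep{schaback}. To estimate eigenvalues we expand the kernels at their singularity, as \citet{bietti} and \citet{chenxu} do for fixed $d$ and $L$. The use of complex singularity analysis for this purpose is due to \citet{chenxu}, and the large-depth behavior of the kernels at real arguments was studied by \citet{hayou}.

\section{Preliminary}

\subsection{Notations}

The input space $\Omega$ is a compact metric space with a probability measure $P$, and $\norm{\cdot}_P$ is the norm of $L_2(P)$. The inputs $X=(x_1,\dots,x_n)$ are i.i.d.\ with law $P$, unless a statement is made for every $X$. We write $g(X)=(g(x_1),\dots,g(x_n))^\top$. The labels are $Y=f(X)+\xi$, where the target $f$ is continuous and the entries of $\xi$ are independent with mean $0$ and variance $\sigma^2\ge0$. The initial output $\hini$ has mean zero and continuous covariance $S(x,x')$. The variables $X$, $\xi$ and $\hini$ are independent.

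The kernel $k$ is continuous and positive semi-definite, with $k(x,x)\le1$. Its reproducing kernel Hilbert space is $H_k$, with norm $\norm{\cdot}_k$, and $k_x=k(\cdot,x)$. We put
\[
k^{(2)}(x,x')=\int k(x,z)k(z,x')\diff P(z).
\]
For kernels or operators, $M\preceq M'$ means that $M'-M$ is positive semi-definite.

\subsection{NTK regime of DNN}

In the NTK regime \citep{jacot,lee}, training with the squared loss follows
\[
\partial_t h_t=-\frac1n\,k(\cdot,X)\,(h_t(X)-Y),\qquad h_0=\hini .
\]
With $G=k(X,X)$, the solution is $h_t=\hini+A_t(Y-\hini(X))$, where
\[
A_ty=k(\cdot,X)B_ty,\qquad B_t=\frac1n\int_0^te^{-uG/n}\diff u .
\]
For $t=\infty$ we take $B_\infty$ to be the pseudoinverse of $G$, so that $A_\infty$ is minimum norm interpolation. Cross terms have mean zero, and hence
\begin{equation}\label{eq:decomp}
\E\big[\norm{h_t-f}_P^2\mid X\big]=\cE_f+\Enoise+\Eini ,
\end{equation}
where
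\[
\cE_f=\norm{f-A_tf(X)}_P^2,\qquad
\Enoise=\E_\xi\norm{A_t\xi}_P^2,\qquad
\Eini=\E_{\hini}\norm{\hini-A_t\hini(X)}_P^2 .
\]
For $t=\infty$ and $\sigma=0$ this is Theorem 3 of \citet{zhang}. The three terms are functions of $X$, and $\E$ in front of them is the expectation over $X$.

\subsection{ReLU networks on the sphere}\label{sec:relu}

Let $\Omega=\sS^d\subset\sR^{d+1}$ with $d\ge2$, and let $\omega$ be the uniform probability measure. We assume that $P\ge\delta\omega$ for some $\delta\in(0,1]$. \emph{The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\delta$.} For uniform inputs they are absolute.

The network has $L\ge1$ hidden layers of width $m$:
\[
z^{[1]}=\frac{W^{[1]}x+b^{[1]}}{\sqrt2},\qquad
z^{[l+1]}=\sqrt{\frac2m}\,W^{[l+1]}\,\mathrm{ReLU}(z^{[l]}),\qquad h=z^{[L+1]}\in\sR .
\]
All parameters are trained, and are initially independent standard Gaussians. Let $\rho=\langle x,x'\rangle$ and $\kappa(u)=\frac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)$, and define
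\begin{equation}\label{eq:recursion}
S_0=\Theta_0=\frac{1+\rho}2,\qquad S_{l+1}=\kappa(S_l),\qquad \Theta_{l+1}=S_{l+1}+\kappa'(S_l)\,\Theta_l .
\end{equation}
As $m\to\infty$, the initial output converges to a centered Gaussian process with covariance $S_L$, and the tangent kernel converges to $\Theta_L$ \citep{cho,jacot,lee}. We work in this limit, with
\[
S=S_L,\qquad k=\Theta_L/(L+1).
\]
Then $S(x,x)=k(x,x)=1$. The factor $L+1$ only fixes the unit of time.

\section{A general bound in the NTK regime}

In this section $\Omega$, $P$, $k$ and $S$ are arbitrary. For $w>0$, let $\cN(w)$ be the infimum of $\Lambda/\varepsilon$ over all $\Lambda>0$ and $\varepsilon\in(0,1)$ such that
\begin{equation}\label{eq:nash}
\sup_{x\in\Omega}g(x)^2\le \Lambda\norm{g}_P^2+(1-\varepsilon)\,w\,\norm{g}_k^2\qquad\text{for all }g\in H_k .
\end{equation}
This is a variant of the maximal degrees of freedom of \citet{bach}. Put
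\[
\cM(w)=\sum_{i\ge0:\ 2^iw<1}\cN(2^iw),
\]
so that $\cM(w)=0$ for $w\ge1$.

\begin{thm}\label{thm:general}
Let $n\ge1$, $t\in(0,\infty]$, $w>0$ and $\nu=\min(n,tw)$, and suppose that $16\,\cM(w)\le\nu$. If $S\preceq\alpha k+\beta k^{(2)}$ with $\alpha,\beta\ge0$, then
\[
\E\Eini\le\alpha w+\frac{4\beta w^2}{\nu}.
\]
Moreover, $\E\Enoise\le2\sigma^2tw/n$ if $t<\infty$, and $\E\cE_f\le2w\nu^{-1/2}\norm f_k^2$ if $f\in H_k$.
\end{thm}

The proof is in Appendix~\ref{app:general}. In applications, $\alpha k$ dominates the high frequencies of $\hini$ and $\beta k^{(2)}$ dominates the low frequencies. The sample paths of $\hini$ need not lie in $H_k$. The proof uses neither matrix concentration nor the smallest eigenvalue of $G$, which is why no logarithm and no dimension-dependent factor appears.

\section{Size of the error induced by non-zero initial output}\label{sec:size}

From now on we use the setting of Section~\ref{sec:relu}. The results of this section are proved in Appendix~\ref{app:size}. For an integer $\ell\ge0$, let
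\[
D_\ell=\binom{\ell+d}{d},\qquad p_\ell=\ell+\frac{\ell^2}d,\qquad
\tau_\ell=\frac{L}{(L^2+p_\ell)^{1/2}},\qquad \psi_\ell=\frac{L}{(L^2+p_\ell)^{3/2}} .
\]
Up to a factor of two, $D_\ell$ is the dimension of the polynomials of degree at most $\ell$ on $\sS^d$. The degree that training resolves with $n$ samples by time $t$ turns out to be
\[
\ell_*=\ell_*(n,t)=\min\{\ell\ge1:\ D_\ell\ge\min(n,\,t\tau_\ell)\}.
\]

\begin{thm}\label{thm:main}
For all $d\ge2$, $L\ge1$, $n\ge L^2$ and $t\in[L^2,\infty]$,
\[
c\,\frac{L}{(L^2+p_{\ell_*})^{3/2}}\ \le\ \E\Eini\ \le\ C\,\frac{L}{(L^2+p_{\ell_*})^{3/2}} .
\]
The lower bound holds for $\Eini$ itself, for every $X$, every $n\ge1$ and every $t\in(0,\infty]$.
\end{thm}

The condition $\min(n,t)\ge L^2$ is used only to remove the constant component of $\hini$. Some condition is needed, because $\Eini=1$ at $t=0$ while $\psi_\ell\le L^{-2}$. At convergence, which is the setting of \citet{zhang}, the theorem takes the following form.

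\begin{cor}\label{cor:explicit}
For $t=\infty$ and $n\ge\max(2,L^2)$,
\[
\E\Eini\asymp\frac{L}{\big(L^2+p(n,d)\big)^{3/2}},\qquad
p(n,d)=\begin{cases}1+\dfrac{\log n}{\log(1+d/\log n)},& n\le e^d,\\[2ex] d\,n^{2/d},& n>e^d.\end{cases}
\]
\end{cor}

Thus the error decays only like a power of $\log n$ until $n$ is exponential in $d$. Once $n>e^d$ and $dn^{2/d}\ge L^2$, it is of order $L\,d^{-3/2}n^{-3/d}$. Its order is not monotone in the depth: it grows linearly until $L\asymp\sqrt{p(n,d)}$, where it is $1/p(n,d)$, and then decays like $L^{-2}$.

In high dimension the leading constant can be identified.

\begin{thm}\label{thm:exact}
Let $P=\omega$. Along any sequence of parameters $(n,d,L,t)$ with $d\to\infty$ and $p_{\ell_*}/L^2\to\infty$,
\[
\E\Eini=(1+o(1))\,\frac{L}{6\,(\pi p_{\ell_*})^{3/2}} .
\]
\end{thm}

For fixed $L$ and $t=\infty$, this covers every sample size that is superpolynomial in $d$, with no upper limit on its growth.

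With noisy labels, longer training removes more of $\hini$ but fits more noise. For $\sigma>0$, let
\[
\ell_\sigma=\min\{\ell\ge1:\ D_\ell\ge\min(n,\,n\psi_\ell/\sigma^2)\},\qquad
t_\sigma=\frac{n}{\sigma^2(L^2+p_{\ell_\sigma})}.
\]
We write $g_{[\ell]}$ for the projection of a function $g$ on the spherical harmonics of degree $\ell$.

\begin{thm}\label{thm:noise}
Let $\sigma>0$ and $n\ge\max(L^2,\sigma^2L^4)$. Then
\[
\inf_{t>0}\ \E(\Eini+\Enoise)\asymp\psi_{\ell_\sigma},
\]
and $t=t_\sigma$ attains this order. Suppose further that $P=\omega$ and that, for some $b\ge 0$, we have $\norm{f_{[\ell]}}_\omega^2\le b\,\E\norm{(\hini)_{[\ell]}}_\omega^2$ for all $\ell$. Then
\[
c\,\psi_{\ell_\sigma}\le\inf_{t>0}\ \E\norm{h_t-f}_\omega^2\le C(1+b)\,\psi_{\ell_\sigma}.
\]
\end{thm}

For fixed $d$ and $L$, the quantity $\E\norm{(\hini)_{[\ell]}}_\omega^2$ is of order $(1+\ell)^{-4}$ by Lemma~\ref{lem:spectrum}, so every $f\in C^2(\sS^d)$ satisfies the last condition for some $b$. In that case $\psi_{\ell_\sigma}$ is of order $n^{-3/d}+(\sigma^2/n)^{3/(d+3)}$. The exponent of \citet{cll} thus appears without the factor $n^\varepsilon$.

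\section{Gain from antisymmetrical initialization (ASI)}\label{sec:asi}

ASI makes the initial output zero and leaves the kernel unchanged \citep[Theorem 4]{zhang}. By \eqref{eq:decomp}, its gain under the squared loss is exactly $\Eini$. One may ask whether another way of training would give the same gain. In the linearized model, gradient descent on any loss keeps $h_t-\hini$ in the span of $k_{x_1},\dots,k_{x_n}$, and so do minibatches and momentum. The next theorem covers all these methods, even with an oracle stopping time. The proofs for this section are in Appendix~\ref{app:asi}.

\begin{thm}\label{thm:anyloss}
For every $n\ge1$, every $X$ and every $f$, with probability at least $1-e^{-cn}$ over $\hini$,
\[
\inf_{a\in\sR^n}\norm{\hini+k(\cdot,X)a-f}_P^2\ \ge\ c\,\psi_{\ell_*(n,\infty)} .
\]
\end{thm}

\begin{cor}\label{cor:asi}
Let $P=\omega$ and $\sigma=0$, and let $f$ be linear with $\norm f_\omega=1$. There are $c_L,C_L>0$, depending only on $L$, such that the following hold.

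(i) With ASI and $n\ge C_Ld^5$, we have $\E\norm{h_\infty-f}_\omega^2\le\frac12c_Ld^{-3/2}$.

(ii) With standard initialization and any $n\le e^d$ inputs, with probability at least $1-\exp(-ce^d)$, every function $h=\hini+k(\cdot,X)a$ has $\norm{h-f}_\omega^2\ge c_Ld^{-3/2}$.
\end{cor}

\section{Discussion}

We have determined the extra term in the decomposition of \citet{zhang} for ReLU networks on the sphere. The proofs also quantify their explanation that the high frequencies of $\hini$ survive training. Indeed, $\E\Eini$ is comparable to the expected energy of $\hini$ above degree $\ell_*$, and in the regime of Theorem~\ref{thm:exact} the two are asymptotically equal.

The width is sent to infinity before the other parameters vary, and we do not estimate the width needed for a finite network to follow these formulas. Theorem~\ref{thm:general} applies to any architecture and any data, but the matching bounds use the sphere and the condition $P\ge\delta\omega$. They do not cover Euclidean domains with boundary or data on a low-dimensional set. The weakest condition that could replace $\min(n,t)\ge L^2$ is also left open.

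\appendix
\part*{Appendix}

\section{Proof of the general bound}\label{app:general}

Extend $X$ to an infinite i.i.d.\ sequence and put $s=n/t\in[0,\infty)$. On $H_k$ define
\[
\Sigma=\int k_x\otimes k_x\diff P(x),\qquad \hat\Sigma=\frac1n\sum_{i\le n}k_{x_i}\otimes k_{x_i},\qquad
Q_j=\Big(I+\frac1s\sum_{i\le j}k_{x_i}\otimes k_{x_i}\Big)^{-1}.
\]
For $s=0$, let $Q_j$ be the orthogonal projection on the complement of the span of $k_{x_1},\dots,k_{x_j}$. In both cases $I=Q_0\succeq Q_1\succeq\dots\succeq0$. Write $Q_j(x,y)=\langle k_x,Q_jk_y\rangle_k$ and $v_j(x)=Q_j(x,x)\in[0,1]$. With $\varphi(v)=v^2+sv$, put
\[
\Phi_j=\E\int\varphi(v_j)\diff P,\qquad
\Gamma_j=\E\iint Q_j(x,y)^2\diff P(x)\diff P(y)=\E\tr(Q_j\Sigma Q_j\Sigma).
\]
If $0\preceq Q'\preceq Q$, then
\begin{equation}\label{eq:trace}
\tr(Q'\Sigma Q'\Sigma)\le\tr(Q\Sigma Q'\Sigma)\le\tr(Q\Sigma Q\Sigma).
\end{equation}
Hence $\Gamma_j$, like $\Phi_j$, is nonincreasing.

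\begin{lem}\label{lem:potential}
For all $j\ge0$, $\Gamma_j\le\Phi_j-\Phi_{j+1}$.
\end{lem}

\begin{proof}
The Sherman--Morrison formula, or Gram--Schmidt orthogonalization when $s=0$, gives
\[
v_j(y)-v_{j+1}(y)=\frac{Q_j(x_{j+1},y)^2}{v_j(x_{j+1})+s}.
\]
Here and below $0/0=0$; note that $Q_j(x,y)=0$ whenever $v_j(x)v_j(y)=0$. Condition on $x_1,\dots,x_j$. By the symmetry of $Q_j(x,y)$ and the inequality $a/b+b/a\ge2$,
\begin{align*}
\iint Q_j(x,y)^2\diff P(x)\diff P(y)
&\le\iint Q_j(x,y)^2\,\frac{v_j(y)+s}{v_j(x)+s}\diff P(x)\diff P(y)\\
&=\E_{x_{j+1}}\int(v_j+s)(v_j-v_{j+1})\diff P .
\end{align*}
The last integrand is at most $(v_j+v_{j+1}+s)(v_j-v_{j+1})=\varphi(v_j)-\varphi(v_{j+1})$.
\end{proof}

\begin{lem}\label{lem:count}
If $16\,\cM(w)\le\nu=\min(n,tw)$, then $\E\int v_n\diff P\le w$ and $\Gamma_n\le4w^2/\nu$.
\end{lem}

\begin{proof}
Let $u=2^iw<1$, and suppose that $\varphi(u)<\Phi_j\le\varphi(2u)$. Put $V=(\E\int v_j^2\diff P)^{1/2}$. Since $\Phi_j\le\varphi(V)$, we have $V>u$. Let $(\Lambda,\varepsilon)$ satisfy \eqref{eq:nash} with $u$ in place of $w$. The function $g=Q_jk_x$ has $g(x)=v_j(x)$ and $\norm g_k^2\le v_j(x)$, so
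\[
v_j(x)^2\le\Lambda\int Q_j(x,y)^2\diff P(y)+(1-\varepsilon)\,u\,v_j(x).
\]
Integrating and taking expectations gives $V^2\le\Lambda\Gamma_j+(1-\varepsilon)V^2$. Therefore $u^2\le\cN(u)\Gamma_j$.

By Lemma~\ref{lem:potential}, the sum of $\Gamma_j$ over all such $j$ is at most $\varphi(2u)$. The number of such $j$ is thus at most $\cN(u)\varphi(2u)/u^2\le4\cN(u)(1+s/w)$. Since $\Phi_j\le\varphi(1)$, summing over $i$ shows that
\[
\#\{j\ge0:\Phi_j>\varphi(w)\}\le4\cM(w)\Big(1+\frac sw\Big)\le\frac{8n\cM(w)}\nu\le\frac n2 .
\]
Hence $\Phi_{j_0}\le\varphi(w)$ for $j_0=\lceil n/2\rceil$. By Jensen's inequality, $\varphi(\E\int v_n\diff P)\le\Phi_n\le\varphi(w)$, which is the first claim. The second follows from
\[
\frac n2\,\Gamma_n\le\sum_{j=j_0}^n\Gamma_j\le\Phi_{j_0}\le w^2\Big(1+\frac sw\Big)\le\frac{2nw^2}\nu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
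The functional $r_x(g)=g(x)-(A_tg(X))(x)$ is a finite combination of point evaluations. For a continuous kernel $M$, let
\[
\cE(M)=\int(r_x\otimes r_x)(M)\diff P(x),
\]
where $r_x$ acts on both arguments of $M$. Then $\cE$ is linear, it is monotone for $\preceq$, and $\Eini=\cE(S)$.

Let $J:H_k\to\sR^n$ be evaluation at $X$, so that $G=JJ^*$ and $\hat\Sigma=J^*J/n$. For $t<\infty$ we have $A_t=\frac1nq(\hat\Sigma)J^*$ with $q(z)=\int_0^te^{-uz}\diff u$. It follows that $r_x(g)=\langle g,Rk_x\rangle_k$ for $g\in H_k$, where $R=e^{-t\hat\Sigma}$. For $t=\infty$ the same holds with $R=Q_n$. Since $e^{-tz}\le(1+tz)^{-1}$, in both cases $R^2\preceq R\preceq Q_n$. Thus
\begin{align*}
\cE(k)&=\int\norm{Rk_x}_k^2\diff P(x)\le\int v_n\diff P,\\
\cE(k^{(2)})&=\iint\langle k_z,Rk_x\rangle_k^2\diff P(z)\diff P(x)=\tr(R\Sigma R\Sigma).
\end{align*}
By \eqref{eq:trace} and Lemma~\ref{lem:count},
\begin{equation}\label{eq:two}
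\E\,\cE(k)\le w,\qquad \E\,\cE(k^{(2)})\le4w^2/\nu ,
\end{equation}
which proves the bound on $\E\Eini$.

Next, $zq(z)^2\le q(z)\le\min(t,1/z)\le2t/(1+tz)$, so
\[
\Enoise=\frac{\sigma^2}n\tr\big(\Sigma\,\hat\Sigma\,q(\hat\Sigma)^2\big)\le\frac{2\sigma^2t}n\int v_n\diff P .
\]
Finally, for $f\in H_k$,
\[
\cE_f=\norm{\Sigma^{1/2}Rf}_k^2\le\norm{\Sigma^{1/2}Q_n\Sigma^{1/2}}\,\norm f_k^2\le\big(\tr(Q_n\Sigma Q_n\Sigma)\big)^{1/2}\norm f_k^2 .
\]
Taking expectations and using Lemma~\ref{lem:count} completes the proof.
\end{proof}

\section{Spectra of the ReLU kernels}\label{app:spectra}

We recall standard facts on spherical harmonics. Write $(z)_a=\Gamma(z+a)/\Gamma(z)$, read as the rising factorial when $a$ is an integer. The harmonics of degree $\ell$ have dimension
\[
N_\ell=\frac{2\ell+d-1}{\ell+d-1}\cdot\frac{(d)_\ell}{\ell!},
\]
and an orthonormal basis $(\phi_{\ell j})_j$ of them in $L_2(\omega)$ satisfies $\sum_j\phi_{\ell j}(x)^2=N_\ell$. A continuous kernel that depends only on $\rho$ acts on them by a scalar. We denote this eigenvalue by $\mu_\ell$ for $k$ and by $\lambda_\ell$ for $S$. Then $\norm g_k^2=\sum_\ell\norm{g_{[\ell]}}_\omega^2/\mu_\ell$ and $\E\norm{(\hini)_{[\ell]}}_\omega^2=N_\ell\lambda_\ell$. Put
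\[
T_r=\sum_{\ell>r}N_\ell\mu_\ell\le1,\qquad U_r=\sum_{\ell>r}N_\ell\lambda_\ell\le1 .
\]

For $1\le\ell\le r$, the definitions and the identity $D_{\ell+1}/D_\ell=1+d/(\ell+1)$ give
\begin{gather}
\frac r\ell\le\frac{p_r}{p_\ell}\le\Big(\frac r\ell\Big)^2,\qquad
1\le\frac{\tau_\ell}{\tau_r}\le\frac r\ell,\qquad
1\le\frac{\psi_\ell}{\psi_r}\le\Big(\frac r\ell\Big)^3,\label{eq:p}\\
\frac{D_r}{D_\ell}\ge\frac r\ell\ge\sqrt{\frac{p_r}{p_\ell}},\qquad
\frac{D_r}{D_\ell}\ge\Big(1+\frac dr\Big)^{r-\ell},\qquad D_\ell\ge p_\ell,\label{eq:D}\\
\sum_{j\le\ell}N_j=D_\ell+D_{\ell-1},\qquad \tfrac12D_\ell\le\ell N_\ell\le2dD_\ell .\label{eq:N}
\end{gather}
The assumption $d\ge2$ is used in \eqref{eq:D}.

Let $y=(1-\rho)/2$, which has the $\mathrm{Beta}(d/2,d/2)$ law under $\omega$. By the Funk--Hecke and Rodrigues formulas, the eigenvalue of the kernel $y^a$, $a\ge0$, at degree $\ell$ is
\begin{equation}\label{eq:model}
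\frac{\int_0^1y^a\,\partial_y^\ell\,[y(1-y)]^{\ell+d/2-1}\diff y}{(d/2)_\ell\,\mathrm B(d/2,d/2)}
=\frac{(-a)_\ell\,(d/2)_a}{(d)_{\ell+a}},
\end{equation}
where we integrated by parts $\ell$ times. Let $\eta_\ell(a)$ be its absolute value. For $a\in\{\frac12,\frac34,\frac32,\frac74\}$ and $\ell\ge2$,
\begin{equation}\label{eq:eta}
N_\ell\,\eta_\ell(a)=\frac{2\ell+d-1}{\ell+d-1}\cdot\frac{|(-a)_\ell|}{\ell!}\cdot\frac{(d/2)_a}{(d+\ell)_a}\asymp\ell^{-1}p_\ell^{-a},
\end{equation}
because $|(-a)_\ell|/\ell!\sim\ell^{-a-1}/|\Gamma(-a)|$ as $\ell\to\infty$ and $(z)_a\sim z^a$ as $z\to\infty$.

Since $\kappa(0)=1/\pi$ and $\kappa'(u)=\frac12+\frac1\pi\arcsin u$, both $\kappa$ and $\kappa'$ have nonnegative Taylor coefficients with sum $1$. So $S$ and $k$ are power series in $(1+\rho)/2$ with nonnegative coefficients. By \eqref{eq:model} and the reflection $\rho\mapsto-\rho$, the kernel $((1+\rho)/2)^j$ has eigenvalues $\eta_\ell(j)$. These vanish for $\ell>j$, and $\eta_{\ell+1}(j)/\eta_\ell(j)=(j-\ell)/(d+j+\ell)\le1$ for $\ell\le j$. Hence \emph{$\mu_\ell$ and $\lambda_\ell$ are nonincreasing in $\ell$.}

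\begin{lem}\label{lem:high}
Let $c_0=\sqrt2/\pi$. For all $\ell\ge2$,
\[
\lambda_\ell=\frac{2c_0L}3\,\eta_\ell(\tfrac32)\Big(1+O\big((L^2/p_\ell)^{1/4}\big)\Big),\qquad
\mu_\ell=\frac{c_0L}2\,\eta_\ell(\tfrac12)\Big(1+O\big((L^2/p_\ell)^{1/4}\big)\Big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: an invariant sector.} For small $\zeta>0$,
\begin{align*}
\kappa'(1-\zeta^2)&=1-\tfrac2\pi\arcsin(\zeta/\sqrt2)=1-c_0\zeta+O(\zeta^3),\\
1-\kappa(1-\zeta^2)&=\zeta^2-\tfrac23c_0\zeta^3+O(\zeta^5)=:F(\zeta)^2 ,
\end{align*}
where the second line follows from the first by integration. The first function and $F$ extend analytically to complex $\zeta$ near $0$, and $1/F(\zeta)=1/\zeta+c_0/3+O(\zeta)$.

Let $\mathcal Z=\{0<|\zeta|<r_0,\ |\arg\zeta|<\pi/3\}$, with $r_0<1$ a small absolute constant. On $\mathcal Z$, the increment $1/F(\zeta)-1/\zeta$ has argument in $(-\pi/6,\pi/6)$. Adding it to $1/\zeta$ keeps the argument in $(-\pi/3,\pi/3)$ and increases the modulus. Hence $F(\mathcal Z)\subset\mathcal Z$ and $|F(\zeta)|\le|\zeta|$. Also $|\kappa'(1-\zeta^2)|\le1$ on $\mathcal Z$, because $\operatorname{Re}\zeta\ge|\zeta|/2$.

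\emph{Step 2: expansions at $\rho=1$.} Suppose that $\zeta=\sqrt{(1-\rho)/2}\in\mathcal Z$. Then $S_l=1-\zeta_l^2$, where $\zeta_0=\zeta$ and $\zeta_{l+1}=F(\zeta_l)$. Put $\theta=(L|\zeta|)^{1/2}$, so that $|\zeta|\le\min(1,L|\zeta|)\le\theta$. From $|\zeta_l|\le|\zeta|$ and $|\zeta_{l+1}-\zeta_l|\lesssim|\zeta|^2$ we get $|\zeta_l-\zeta|\lesssim|\zeta|\theta$ for $l\le L$. Summing $\zeta_l^2-\zeta_{l+1}^2=\frac23c_0\zeta^3+O(|\zeta|^3\theta)$ over $l<L$ gives
\begin{equation}\label{eq:expS}
S=1-\zeta^2+\tfrac23c_0L\zeta^3+O\big(L^{3/2}|\zeta|^{7/2}\big).
\end{equation}
By \eqref{eq:recursion},
\begin{equation}\label{eq:Theta}
\Theta_L=\sum_{l=0}^LS_l\,\Pi_{l,L},\qquad \Pi_{l,j}=\prod_{i=l}^{j-1}\kappa'(S_i).
\end{equation}
The numbers $b_j=1-\kappa'(S_j)$ satisfy $|b_j|\lesssim|\zeta|$ and $b_j=c_0\zeta+O(|\zeta|\theta)$. We have $|\Pi_{l,j}|\le1$ and $1-\Pi_{l,j}=\sum_{i=l}^{j-1}b_i\Pi_{l,i}$. This identity first gives $|1-\Pi_{l,j}|\lesssim\min(1,L|\zeta|)\le\theta$, and then
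\[
1-\Pi_{l,L}=(L-l)c_0\zeta+O(L|\zeta|\theta).
\]
Averaging over $l$ and using $S_l=1+O(|\zeta|^2)$, we obtain
\begin{equation}\label{eq:expk}
k=1-\tfrac12c_0L\zeta+O\big(L^{3/2}|\zeta|^{3/2}\big).
\end{equation}

\emph{Step 3: a domain independent of $L$.} The functions $\kappa$ and $\kappa'$ map the open unit disc into itself. So $S$ and $k$ are analytic and bounded by $1$ on the disc $|1+\rho|<2$. The intersection of this disc with the region of Step 2 is convex and contains a real interval, so the two extensions agree there. Since $|1+\rho|^2=2+2|\rho|^2-|1-\rho|^2$, the two regions cover
\[
\Delta=\{\rho\ne1:\ |\rho|<1+r_1,\ |\arg(1-\rho)|<2\pi/3\}
\]
for a small absolute constant $r_1$. At points of $\Delta$ outside the region of Step 2 we have $|\zeta|\asymp1$, and \eqref{eq:expS} and \eqref{eq:expk} hold trivially. They therefore hold on all of $\Delta$.

\emph{Step 4: eigenvalues.} We use the transfer theorem of \citet[Theorem 1]{flajolet}. If $g$ is analytic on $\Delta$ and $|g(\rho)|\le A|1-\rho|^a$ there, then its $j$-th Taylor coefficient at $0$, $j\ge1$, has modulus at most $C_{\Delta,a}\,A\,j^{-a-1}$. The constant does not depend on $g$, since the proof estimates Cauchy's integral on a contour that depends only on $\Delta$ and $j$.

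Apply this to the remainders in \eqref{eq:expS} and \eqref{eq:expk}, with $a=7/4$ and $a=3/4$ respectively. For $j\ge2$, the Taylor coefficients of $y^a$ in $\rho$ have constant sign and modulus $\asymp j^{-a-1}$. The kernel $\rho^j$ is positive semi-definite, and its eigenvalue at degree $\ell$ vanishes for $j<\ell$. So at degree $\ell\ge2$ each remainder has eigenvalue $O(L^{3/2}\eta_\ell(a))$. The kernels $1$, $\zeta^2$, $\zeta^3$ and $-\zeta$ have eigenvalues $0$, $0$, $\eta_\ell(\frac32)$ and $\eta_\ell(\frac12)$. The lemma now follows from \eqref{eq:eta}.
\end{proof}

Lemma~\ref{lem:high} is informative when $p_\ell$ is large compared with $L^2$. The next lemma handles the lower degrees.

\begin{lem}\label{lem:low}
We have $\mu_0\gtrsim1$, and $\lambda_\ell\lesssim L^{-2}\mu_\ell$ for all $\ell\ge1$.
\end{lem}

\begin{proof}
Regard $S_l$ and $\Theta_l$ as power series in $\rho$. Their coefficients are nonnegative. Write $g\gg g_1$ if $g-g_1$ has nonnegative coefficients.

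Let $q_l=S_l(0)\in[\frac12,1)$ and $z_l=1-q_l$. Since $\arcsin z\ge z$ on $[0,1]$, we have $z_{l+1}\le z_l-\frac23c_0z_l^{3/2}$, and hence $z_{l+1}^{-1/2}\ge z_l^{-1/2}+c_0/3$. So $\sqrt{z_l}\lesssim1/(l+1)$, and $\kappa'(q_l)\ge e^{-C/(l+1)}$. Keeping the last half of the terms in \eqref{eq:Theta} gives $\Theta_l(0)\gtrsim l+1$. In particular $\mu_0\ge\Theta_L(0)/(L+1)\gtrsim1$.

We claim that for $q\in[\frac12,1)$ and $j\ge0$,
\[
\kappa^{(j+2)}(q)\ge\frac{\kappa^{(j+1)}(q)}{\pi\sqrt{1-q^2}} .
\]
For $j=0$ this follows from $\kappa''(q)=1/(\pi\sqrt{1-q^2})$ and $\kappa'\le1$. For $j\ge1$, differentiate $\kappa'''(u)=\frac u{1-u^2}\kappa''(u)$ a total of $j-1$ times. All terms in Leibniz's rule are nonnegative at $q$, so $\kappa^{(j+2)}(q)\ge\frac q{1-q^2}\kappa^{(j+1)}(q)$, which proves the claim.

Expanding in powers of $S_l-q_l\gg0$, we conclude that $\kappa''(S_l)\gg c(l+1)\kappa'(S_l)$. Differentiating \eqref{eq:recursion} in $\rho$ gives
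\[
S_{l+1}'=\kappa'(S_l)S_l',\qquad
\Theta_{l+1}'=S_{l+1}'+\kappa''(S_l)S_l'\,\Theta_l+\kappa'(S_l)\Theta_l' .
\]
Therefore $\Theta_l'\gg\gamma S_l'$ implies $\Theta_{l+1}'\gg(\gamma+c(l+1)^2)S_{l+1}'$. By induction $\Theta_L'\gg cL^3S_L'$. So every nonconstant Taylor coefficient of $k-cL^2S$ is nonnegative, which proves the second assertion.
\end{proof}

\begin{lem}\label{lem:spectrum}
There is an integer $\ell_0\ge2$ with $p_{\ell_0}\asymp L^2$ such that the following hold.
\begin{itemize}
\item[(i)] For $\ell\ge\ell_0$, we have $\ell N_\ell\mu_\ell\asymp\tau_\ell$ and $\ell N_\ell\lambda_\ell\asymp\psi_\ell$. In particular, $\mu_\ell\lesssim\tau_\ell/D_\ell$ and $\lambda_\ell\lesssim\psi_\ell/D_\ell$.
\item[(ii)] For $\ell\ge1$, we have $\lambda_\ell\lesssim\mu_\ell/(L^2+p_\ell)$. Also $\lambda_0\lesssim\mu_0^2$.
\item[(iii)] For $r\ge1$, we have $T_r\asymp\tau_r$ and $U_r\asymp\psi_r$.
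\item[(iv)] For $r\ge\ell_0$ and $0\le\ell\le r$, we have $\lambda_\ell\lesssim dD_r\,\psi_r\tau_r^{-2}\,\mu_\ell^2$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $C_0\ge1$ so that the relative errors in Lemma~\ref{lem:high} are at most $1/2$ when $p_\ell\ge C_0L^2$, and let $\ell_0$ be the least such $\ell\ge2$. Since $p_2\le4$ and $p_{\ell+1}\le4p_\ell$, we have $p_{\ell_0}\asymp L^2$. Part (i) follows from Lemma~\ref{lem:high}, \eqref{eq:eta} and \eqref{eq:N}. Part (ii) follows from (i) for $\ell\ge\ell_0$, and from Lemma~\ref{lem:low} and $\lambda_0\le1$ otherwise.

For $r\ge\ell_0$, part (iii) follows by summing (i). For the upper bounds use $p_\ell\ge(\ell/r)p_r$, and for the lower bounds keep the terms with $r<\ell\le2r$. For $r<\ell_0$ we have $\tau_r\asymp1$ and $\psi_r\asymp L^{-2}$. In that case use $T_{\ell_0}\le T_r\le1$ and $U_{\ell_0}\le U_r\lesssim L^{-2}T_r$.

For (iv), note that $\psi_\ell\tau_\ell^{-2}\asymp1/(L\sqrt{p_\ell})$ when $\ell\ge\ell_0$. If $\ell_0\le\ell\le r$, then by (i), \eqref{eq:N} and \eqref{eq:D},
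\[
\frac{\lambda_\ell}{\mu_\ell^2}\lesssim\frac{dD_\ell}{L\sqrt{p_\ell}}\le\frac{dD_r}{L\sqrt{p_r}} .
\]
If $1\le\ell<\ell_0$, then (ii) and monotonicity give $\lambda_\ell/\mu_\ell^2\lesssim1/(L^2\mu_{\ell_0})\asymp\lambda_{\ell_0}/\mu_{\ell_0}^2$. Finally, $\lambda_0/\mu_0^2\lesssim1\le\sqrt{p_r}/L\le D_r/(L\sqrt{p_r})$.
\end{proof}

\section{Size of the error induced by non-zero initial output}\label{app:size}

We need two more lemmas. The first verifies the hypotheses of Theorem~\ref{thm:general}.

\begin{lem}\label{lem:upper}
Let $\ell_0\le r<\ell_*$, $0<\varepsilon\le1$, $w=(1+\varepsilon)T_r$ and $\nu=\min(n,tw)$. Then
\[
\cM(w)\lesssim\varepsilon^{-2}D_r,\qquad \nu\gtrsim D_{\ell_*-1}.
\]
There are $\alpha\asymp\psi_r/\tau_r$ and $\beta\asymp dD_r\psi_r/\tau_r^2$ such that $\lambda_\ell\le\alpha\mu_\ell$ for $\ell>r$ and $\lambda_\ell\le\delta\beta\mu_\ell^2$ for $\ell\le r$. Consequently $S\preceq\alpha k+\beta k^{(2)}$.
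\end{lem}

\begin{proof}
Let $g\in H_k$ and $\ell\ge1$. Split $g$ at degree $\ell$ and apply the Cauchy--Schwarz inequality to each part. This gives $|g(x)|\le(2D_\ell)^{1/2}\norm g_\omega+T_\ell^{1/2}\norm g_k$, and so
\[
g(x)^2\le\frac{8D_\ell}{\delta\varepsilon}\norm g_P^2+\Big(1+\frac\varepsilon3\Big)T_\ell\norm g_k^2 .
\]
Since $1+\varepsilon/3\le(1-\varepsilon/3)(1+\varepsilon)$, we get $\cN(u)\le24D_\ell/(\delta\varepsilon^2)$ whenever $u\ge(1+\varepsilon)T_\ell$.

By Lemma~\ref{lem:spectrum}(iii) and \eqref{eq:p}, there is a constant $C_1$ with $T_\ell\le C_1(r/\ell)T_r$ for $1\le\ell\le r$. So $r_i=\min(r,\lceil C_12^{-i}r\rceil)$ satisfies $T_{r_i}\le2^iT_r$, and $\cN(2^iw)\lesssim\varepsilon^{-2}D_{r_i}$. If $2^iw<1$, then $2^i<1/T_r\le C_1r/T_1\lesssim r$. In that case $r_i\lesssim2^{-i}r$, and $D_{r_i}\lesssim2^{-i}D_r$ by \eqref{eq:D}. Summing over $i$ bounds $\cM(w)$.

By the minimality of $\ell_*$, we have $D_{\ell_*-1}<\min(n,t\tau_{\ell_*-1})\le\min(n,t\tau_r)\lesssim\nu$. The numbers $\alpha$ and $\beta$ exist by Lemma~\ref{lem:spectrum}(ii) and (iv). Since $P\ge\delta\omega$, the kernel $k^{(2)}$ dominates the rotation-invariant kernel with eigenvalues $\delta\mu_\ell^2$. This gives the last claim.
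\end{proof}

The second lemma limits how many harmonics can be fitted. Put
\[
e_\ell=\frac1{N_\ell}\sum_j\norm{\phi_{\ell j}-A_t\phi_{\ell j}(X)}_\omega^2 .
\]
By Mercer's theorem, $\Eini\ge\delta\sum_\ell N_\ell\lambda_\ell e_\ell$. If $P=\omega$, then $\cE(M)=\sum_\ell N_\ell m_\ell e_\ell$ for every continuous, rotation-invariant, positive semi-definite kernel $M$ with eigenvalues $m_\ell$.

\begin{lem}\label{lem:lower}
For every $X$ and every $r\ge1$,
\[
\sum_{\ell>r}N_\ell\,(1-e_\ell)_+\le\min(n,\,2tT_r).
\]
If $r\ge\ell_*$, the right side is at most $CD_{\ell_*}$.
\end{lem}

\begin{proof}
Let $I$ be a finite set of degrees. On the span of the harmonics with degrees in $I$, the map $g\mapsto g-A_tg(X)$ is the identity on a subspace of codimension at most $n$. Its squared Hilbert--Schmidt norm $\sum_{\ell\in I}N_\ell e_\ell$ is therefore at least $\sum_{\ell\in I}N_\ell-n$. Letting $I$ exhaust the degrees with $e_\ell<1$ gives the bound $n$.

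For $t<\infty$ we have $B_t\preceq(t/n)I_n$. So for $\phi=\phi_{\ell j}$,
\[
\norm{\phi-A_t\phi(X)}_\omega^2\ge1-2\mu_\ell\,\phi(X)^\top B_t\phi(X)\ge1-\frac{2t\mu_\ell}n\sum_i\phi(x_i)^2 .
\]
Averaging over $j$ gives $e_\ell\ge1-2t\mu_\ell$, and hence the bound $2tT_r$. The last claim follows from $T_r\lesssim\tau_{\ell_*}$ and the definition of $\ell_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} For $r\ge\max(\ell_*,\ell_0)$, Lemmas~\ref{lem:lower} and~\ref{lem:spectrum} give
\begin{equation}\label{eq:lower}
\sum_{\ell>r}N_\ell\lambda_\ell e_\ell\ge U_r-C\lambda_rD_{\ell_*}\ge U_r\Big(1-C'\frac{D_{\ell_*}}{D_r}\Big).
\end{equation}
Take $r=\lceil2C'\rceil\max(\ell_*,\ell_0)$. By \eqref{eq:D}, the right side is at least $U_r/2$. By \eqref{eq:p} and $p_{\ell_0}\asymp L^2$, we have $U_r\asymp\psi_{\ell_*}$.

\emph{Upper bound.} Let $K\ge2$ be a large integer constant. Suppose first that $\ell_*>K\ell_0$. Apply Lemma~\ref{lem:upper} with $\varepsilon=1$ and $r=\lfloor(\ell_*-1)/K\rfloor\ge\ell_0$. By \eqref{eq:D},
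\[
\nu\gtrsim D_{Kr}\ge\frac K2D_{2r}\ge\frac K4\,dD_r,
\]
with an implied constant that does not depend on $K$. We fix $K$ so large that this implies $16\cM(w)\le\nu$. Since $w\asymp\tau_r$ and $r\le\ell_*\le2Kr$, Theorem~\ref{thm:general} gives
\[
\E\Eini\lesssim\psi_r\,(1+dD_r/\nu)\lesssim\psi_{\ell_*}.
\]

Suppose next that $\ell_*\le K\ell_0$. Then $\tau_{\ell_*}\asymp1$ and $\psi_{\ell_*}\asymp L^{-2}$. By Lemma~\ref{lem:spectrum}(ii), $S\preceq CL^{-2}k+Ck^{(2)}$, and we apply Theorem~\ref{thm:general} with $w=1$.

In both cases $w\asymp\tau_{\ell_*}$. We have therefore proved that, for all $n$ and $t$,
\begin{equation}\label{eq:upper}
\E\Eini\lesssim\psi_{\ell_*}+\frac{\mathbf 1\{\ell_*\le K\ell_0\}}{\min(n,t)},\qquad
\E\Enoise\lesssim\frac{\sigma^2t\,\tau_{\ell_*}}n\quad(t<\infty).
\end{equation}
If $\min(n,t)\ge L^2$, the term with the indicator is $O(\psi_{\ell_*})$.
\end{proof}

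\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Let $\ell=\ell_*(n,\infty)$, so that $D_{\ell-1}<n\le D_\ell$. We show that $p_\ell\asymp p(n,d)$. We use the bounds $(1+d/j)^j\le D_j\le e^j(1+d/j)^j$, and the same bounds with $j$ and $d$ exchanged.

If $n>e^d$, then $e^d<D_\ell\le2^{\ell+d}$ gives $\ell\gtrsim d$. Moreover, $1+(\ell-1)/d<n^{1/d}\le e(1+\ell/d)$. Hence $\ell\asymp dn^{1/d}$ and $p_\ell\asymp\ell^2/d\asymp dn^{2/d}$.

If $n\le e^d$, then $\ell\le2d$ because $D_{2d}\ge3^d$. So $p_\ell\asymp\ell$. Let $g(z)=z\log(1+1/z)$, with $g(0)=0$. Then $\log D_j\asymp d\,g(j/d)$ for $j\le2d$. Put $u=(\log n)/d\le1$ and $z=u/\log(1+1/u)\le2$. Since $(\log2)/u\le1/z\le1/u^2$, we have $g(z)\asymp u$. Thus $g((\ell-1)/d)\lesssim g(z)\lesssim g(\ell/d)$. The function $z^{-1/6}g(z)$ is increasing on $(0,2]$, so $\ell-1\lesssim dz\lesssim\ell$. This means that $\ell\asymp1+dz=p(n,d)$.
\end{proof}

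\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here $\delta=1$, and $\ell_*\to\infty$ because $p_{\ell_*}\to\infty$. Write $\psi=\psi_{\ell_*}$ and $\tau=\tau_{\ell_*}$. Fix $\varepsilon\in(0,\frac12)$ and put
\[
r_-=\lfloor(1-\varepsilon)\ell_*\rfloor,\qquad r_+=\lceil(1+\varepsilon)\ell_*\rceil .
\]
The following statements hold far enough along the sequence, with constants independent of $\varepsilon$. We have $\ell_0\le r_-<\ell_*$. By \eqref{eq:D} and $(1+z)^j\ge\binom j2z^2$,
\begin{equation}\label{eq:gap}
D_{\ell_*-1}\gtrsim\varepsilon^2d^2D_{r_-},\qquad D_{r_+}\gtrsim\varepsilon^2d^2D_{\ell_*}.
\end{equation}
By Lemma~\ref{lem:spectrum}(i),
\begin{equation}\label{eq:window}
T_{r_-}-T_{r_+}\lesssim\varepsilon\tau,\qquad U_{\ell_*}-U_{r_+}\lesssim\varepsilon\psi .
\end{equation}
Taking $r=r_+$ in \eqref{eq:lower} now gives $\Eini\ge U_{\ell_*}-C\varepsilon\psi-o(\psi)$ for every $X$.

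For the upper bound, take $w,\nu,\alpha,\beta$ from Lemma~\ref{lem:upper} with $r=r_-$. By \eqref{eq:gap} and $d\to\infty$, we have $16\cM(w)\le\nu$ and $\beta w^2/\nu=o(\psi)$. Comparing the coefficients of each $e_\ell$ shows that
\[
\Eini\le\alpha\,\cE(k)+\beta\,\cE(k^{(2)})-\sum_{\ell>r_+}N_\ell(\alpha\mu_\ell-\lambda_\ell)e_\ell .
\]
In the last sum, $0\le\alpha\mu_\ell-\lambda_\ell\le\alpha\mu_{r_+}\lesssim\psi/D_{r_+}$. By Lemma~\ref{lem:lower} and \eqref{eq:gap}, that sum is at least $\alpha T_{r_+}-U_{r_+}-o(\psi)$ for every $X$. Using \eqref{eq:two}, $w=(1+\varepsilon)T_{r_-}$ and \eqref{eq:window}, we get
\[
\E\Eini\le U_{r_+}+\alpha(w-T_{r_+})+o(\psi)\le U_{\ell_*}+C\varepsilon\psi+o(\psi).
\]
Since $U_{\ell_*}\asymp\psi$ and $\varepsilon$ is arbitrary, $\E\Eini\sim U_{\ell_*}$.

It remains to evaluate $U_{\ell_*}$. By Lemma~\ref{lem:high}, \eqref{eq:eta} and $\Gamma(-\frac32)=\frac43\sqrt\pi$, uniformly in $\ell>\ell_*$,
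\[
N_\ell\lambda_\ell\sim\frac{L}{4\pi^{3/2}}\Big(1+\frac{2\ell}d\Big)p_\ell^{-5/2}
\sim\frac{L}{6\pi^{3/2}}\big(p_{\ell-1}^{-3/2}-p_\ell^{-3/2}\big).
\]
The sum over $\ell>\ell_*$ telescopes to the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\emph{Lower bound.} Fix $X$ and $t$, and write $A_ty=\sum_iy_ig_i$. Then $\Enoise\ge\delta\sigma^2\sum_i\norm{g_i}_\omega^2$. Let $S_{>r}$ be the part of $S$ of degree greater than $r$. Expanding the squares in $e_\ell$ gives
\begin{align*}
\sum_{\ell>r}N_\ell\lambda_\ell e_\ell
&\ge U_r-2\sum_i\langle S_{>r}(\cdot,x_i),g_i\rangle_\omega\\
&\ge U_r-\sigma^2\sum_i\norm{g_i}_\omega^2-\frac n{\sigma^2}\sum_{\ell>r}N_\ell\lambda_\ell^2 .
\end{align*}
By Lemma~\ref{lem:lower}, the left side is also at least $U_r-n\lambda_r$. So for $r\ge\max(\ell_\sigma,\ell_0)$,
\[
\delta^{-1}(\Eini+\Enoise)\ge U_r-\lambda_r\min(n,\,nU_r/\sigma^2)\ge U_r-C\lambda_rD_{\ell_\sigma}.
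\]
This is the bound \eqref{eq:lower} with $\ell_\sigma$ in place of $\ell_*$, and the same choice of $r$ gives $c\psi_{\ell_\sigma}$.

\emph{Upper bound.} Let $t=t_\sigma$ and $\ell_*=\ell_*(n,t)$. Since $t\tau_{\ell_\sigma}=n\psi_{\ell_\sigma}/\sigma^2$, we have $\ell_*\le\ell_\sigma$. If $\ell_*<\ell_\sigma$, then by \eqref{eq:p},
\[
D_{\ell_\sigma-1}<\min(n,\,n\psi_{\ell_\sigma-1}/\sigma^2)\le8\min(n,\,t\tau_{\ell_\sigma})\le8D_{\ell_*}.
\]
By \eqref{eq:D}, it follows that $\ell_\sigma\le8\ell_*$. Hence $\ell_*\asymp\ell_\sigma$. If $\ell_*\le K\ell_0$, then $p_{\ell_\sigma}\lesssim L^2$, and so $t\gtrsim n/(\sigma^2L^2)\ge L^2$. All terms in \eqref{eq:upper} are therefore $O(\psi_{\ell_\sigma})$.

\emph{The target.} Let $P=\omega$, and let $O$ be a uniformly random rotation. The kernel $M(x,x')=\E_O[f(Ox)f(Ox')]$ is rotation invariant with eigenvalues $\norm{f_{[\ell]}}_\omega^2/N_\ell\le b\lambda_\ell$. The kernel $k$ and the law of $X$ are also rotation invariant, so $\E\cE_f=\E\,\cE(M)\le b\,\E\Eini$. The last claim follows from \eqref{eq:decomp}.
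\end{proof}

\section{Gain from antisymmetrical initialization (ASI)}\label{app:asi}

\begin{proof}[Proof of Theorem~\ref{thm:anyloss}]
Let $\Pi$ be the orthogonal projection in $L_2(\omega)$ on the complement of the span of $f,k_{x_1},\dots,k_{x_n}$. The infimum in the theorem is at least $\delta\norm{\Pi\hini}_\omega^2$. Let $r=\max(\ell_*(n,\infty),\ell_0)$. Then $D_r\ge n$, and $\sum_{\ell\le r}N_\ell\ge n+1$ by \eqref{eq:N}.

By the min--max principle, the $j$-th largest eigenvalue of the covariance operator of $\Pi\hini$ is at least the $(j+n+1)$-th largest eigenvalue of $S$. Since $\Pi\hini$ is Gaussian, $\norm{\Pi\hini}_\omega^2$ stochastically dominates $Z=\sum_{\ell>r}\lambda_\ell\chi^2_{N_\ell}$, where the chi-square variables are independent. From $-\frac12\log(1+2z)\le-z+z^2$ for $z\ge0$, we get
\[
\E e^{-uZ}\le\exp(-uU_r+u^2\lambda_rU_r),\qquad u>0 .
\]
Markov's inequality with $u=1/(4\lambda_r)$ gives
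\[
\Pr(Z\le U_r/2)\le\exp\big(-U_r/(16\lambda_r)\big).
\]
By Lemma~\ref{lem:spectrum}, $U_r/\lambda_r\gtrsim D_r\ge n$ and $U_r\asymp\psi_{\ell_*(n,\infty)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asi}]
For (ii), adding inputs only enlarges the span, so we may take $n=\lfloor e^d\rfloor$. Then $\ell_*(n,\infty)\le2d$ and $p_{2d}=6d$. Theorem~\ref{thm:anyloss} gives the claim with $c_L=cL(L^2+6)^{-3/2}$.

For (i), the error with ASI is $\cE_f$. The kernel $\rho$ has eigenvalue $1/(d+1)$ at degree one, and $k$ has nonnegative Taylor coefficients. Hence $\norm f_k^2=1/\mu_1\le(d+1)/k'(0)$, where $k'(0)=\Theta_L'(0)/(L+1)>0$ depends only on $L$. Theorem~\ref{thm:general} with $w=1$ gives
\[
\E\cE_f\le\frac{2(d+1)}{k'(0)\sqrt n},
\]
which is at most $\frac12c_Ld^{-3/2}$ when $n\ge C_Ld^5$.
\end{proof}

\end{document}
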